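# When every solution is a spline: seasonal-trend decomposition of point-sampled spherical fields with separable differential operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A field on $\mathbb S^2\times\mathbb R$, sampled at $N$ stations and $M$ times, can be split into a trend and a season by total-variation penalised regression. The known representer theorem says that the extreme points of the solution set are splines. We study all solutions, for point samples and invertible, self-adjoint, separable differential operators that are invariant under rotations and time shifts.

We prove that every solution is a spline, for all data and weights, if and only if the spatial Green's functions satisfy a one-variable condition. Matérn operators of integer order satisfy it for every placement of the stations. Under this condition, and for convex costs, all solutions share one finite set of knots. For fixed $N$ and operators, its size is $O(M)$, uniformly in the data and the sampling points. For the square loss, the solution set is a polytope, and grid solutions approach it uniformly at a Hölder rate. No genericity or non-degeneracy is assumed. An example shows that non-spline solutions can occur for pseudo-differential operators.

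## 1 Introduction

Two analysts receive the same table of temperatures $\mathbf Y_{ij}$, recorded at distinct stations $p_1,\dots,p_N\in\mathbb S^2$ and times $x_1<\dots<x_M$. Both want a trend $F$ and a $T$-periodic season $G$. Both follow Guillemet [Gui22] and solve

$$\min_{F,G}\ C\Big(\big[(F+G)(p_i,x_j)\big]_{i,j}\Big)+\alpha\|\mathcal D_tF\|_{TV}+\beta\|\mathcal D_sG\|_{TV},\tag{1.1}$$

with a cost such as $C(z)=\|\mathbf Y-z\|_2^2$. The first analyst finds a spline: her innovations $\mathcal D_tF$ and $\mathcal D_sG$ are finite sums of Dirac masses, located at the *knots*. The second finds an innovation spread along a curve, like a source drifting over the globe. Can both be right?

The representer theorem [Gui22, Theorem 6.6] does not decide. It says that the solution set is the weak\* closed convex hull of its extreme points, and that these are splines with at most $NM$ knots. Such a hull can be infinite-dimensional and contain diffuse measures. The theorems of [FJ75; UFW17; Boy+19], the spherical version [Sim21] and the later seasonal-trend version on the line [Fag25] also describe extreme points.

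The question is whether a dual certificate can be extremal along a curve. In one dimension, analyticity essentially settles this. In higher dimensions, curves are usually excluded by a non-degeneracy assumption [DP15; FGW19]. Unconditional results are known for particular kernels:

- For shallow ReLU networks, whose certificates are piecewise linear, all solutions are sparse [DBC26].
- Ax's transcendence theorem [Ax71] was recently used to show that Gaussian mixtures have finitely many modes [Wan26; Oku26]; see also [AR26]. Gaussian nonparametric likelihood estimators therefore have finite support.
- Point charges of one sign have finitely many equilibria [EP26].

None of these covers (1.1), whose certificates are signed sums of Legendre functions multiplied by exponential splines in time.

## 2 Contributions

We work with point samples and with the *differential* operators among those of [Gui22], described in Definition 4.1.

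First, we characterise when (1.1) has only spline solutions (Theorem 6.5). The criterion, which we call *polarity*, involves only the spatial Green's functions and whether two stations are antipodal. It always holds for Matérn operators $(\kappa^2-\Delta)^m$ with integer $m\ge2$ (Corollary 6.6).

Secondly, under polarity, every solution has at most $cM$ trend knots and $cM'$ seasonal knots. Here $M'$ is the number of distinct sampling times modulo $T$, and $c$ depends only on $N$, $T$ and the operators. For convex costs the knots come from one common finite set. For strictly convex costs the solution set is a polytope.

Thirdly, under polarity and for the square loss, solutions on a grid of width $h$ are within $O(h^\gamma)$ of this polytope, uniformly in space and time (Theorem 7.2). Theorems 8.10 and 8.15 of [Gui22] give convergence of subsequences, without a rate, for grids covering an unknown time interval. Our interval does not depend on the data. Neither $c$ nor $\gamma$ is explicit, and $\gamma$ may depend on the data.

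The main step is Proposition 6.1. Excluding critical curves by transcendence is the strategy of [Wan26; Oku26], and our use of a connection form comes from [Ax71; BCFN21]. To our knowledge, the way we conclude is new. Invertibility of the spatial operator produces a copy of $\mathfrak{sl}_2$, which has dimension three, while the sphere has only two tangent directions.

# Part I. Theory of the solution set

## 3 A review of classical tools

We use the following four results.

▶ **Fact 3.1** ([CL55, Chapter 4]). If a matrix $A(u)$ has a simple pole at $u_0$ with nilpotent residue $S$, then $z'=Az$ has a fundamental matrix $H(u)(u-u_0)^S$, with $H$ holomorphic and invertible at $u_0$. ◀

▶ **Fact 3.2** ([DM94]). The structure $\mathbb R_{\rm an,exp}$ is o-minimal and has analytic cell decomposition. In particular, the members of a definable family have a uniformly bounded number of connected components, and every infinite definable set contains a non-constant real-analytic arc. ◀

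▶ **Fact 3.3** ([BM88]). Let $f$ be analytic near a compact subanalytic set $U$, with zero set $S\ne\emptyset$ in $U$. Then $|f|\ge c_0\operatorname{dist}(\cdot,S)^n$ on $U$ for some $c_0,n>0$ (Łojasiewicz). Analytic images of compact subanalytic sets are subanalytic. Near any point, and apart from that point, the boundary of a compact subanalytic subset of $\mathbb R^2$ is a finite union of half-branches of analytic curves. ◀

▶ **Fact 3.4** ([Hof52]). If the polyhedron $\Pi=\{a\ge0:La=z\}$ is not empty, there is $K$ such that $\operatorname{dist}(a,\Pi)\le K\|La-z\|_2$ for all $a\ge0$. ◀

We also use the theorems of Lie, Levi and Weyl on complex Lie algebras. Finally, let $\mathbb L\subset\mathbb K$ be fields of characteristic zero. An element killed by every derivation of $\mathbb K$ that vanishes on $\mathbb L$ is algebraic over $\mathbb L$.

## 4 Separable differential operators and their Green's functions

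Let $\Delta$ be the Laplacian of $\mathbb S^2$ and let $\mathbb T=\mathbb R/T\mathbb Z$. Time is denoted by $x$. The subscripts $t$ and $s$ mean trend and season, and we drop them when an argument applies to both.

▶ **Definition 4.1.** The operators $\mathcal D_t=Q_t(-\Delta)\otimes R_t(\partial_x)$ on $\mathbb S^2\times\mathbb R$ and $\mathcal D_s=Q_s(-\Delta)\otimes R_s(\partial_x)$ on $\mathbb S^2\times\mathbb T$ are *admissible* if:

1. $Q_t,Q_s,R_t,R_s$ are real polynomials of degree at least 2, and $R_t,R_s$ are even.
2. $Q_t$ and $Q_s$ do not vanish at $\ell(\ell+1)$ for any integer $\ell\ge0$.
3. $R_t$ has no root in $\mathrm i\mathbb R$, and $R_s$ has no root in $(2\pi\mathrm i/T)\mathbb Z$. ◀

These conditions express self-adjointness, invertibility and continuity of the Green's functions, which [Gui22, Corollary 6.9] requires for point samples. We assume them throughout Part I. Note that $R(0)\ne0$.

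The Green's function $\zeta$ of $R(\partial_x)$ is even and Lipschitz, and it solves $R(\partial_x)\zeta=0$ away from $0$. Moreover $\zeta_t$ decays exponentially. The Green's function of $Q(-\Delta)$ with pole $e$ is $p\mapsto\psi(p\cdot e)$, where

$$\psi(u)=\sum_{\ell\ge0}\frac{2\ell+1}{4\pi\,Q(\ell(\ell+1))}P_\ell(u)\tag{4.1}$$

and $P_\ell$ is the Legendre polynomial. The series converges uniformly on $[-1,1]$.

On zonal functions, $-\Delta$ acts as $\Lambda=-\partial_u(1-u^2)\partial_u$. Let $\lambda_1,\dots,\lambda_m$ be the complex roots of $Q$, with multiplicity. On $(-1,1)$ set
$$y_1=\psi,\qquad y_{j+1}=(\Lambda-\lambda_j)y_j,\qquad w_j=(1-u^2)y_j'.$$
Then $y_{m+1}=0$, and
$$y_j'=\frac{w_j}{1-u^2},\qquad w_j'=-\lambda_jy_j-y_{j+1}.$$
Thus $\mathbf z=(y_1,w_1,\dots,y_m,w_m)^\top$ solves

$$\mathbf z'=A(u)\mathbf z,\qquad A(u)=\frac{A_0}{1-u^2}+A_1,\qquad A_0^2=0,\tag{4.2}$$

with constant matrices $A_0,A_1$. The matrix $A$ is block upper triangular. Its diagonal blocks are the traceless Legendre systems

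$$\begin{pmatrix}y\\w\end{pmatrix}'=\begin{pmatrix}0&(1-u^2)^{-1}\\-\lambda_j&0\end{pmatrix}\begin{pmatrix}y\\w\end{pmatrix}.\tag{4.3}$$

By Fact 3.1, near $u=\pm1$ the system (4.2) has a fundamental matrix

$$H_\pm(u)\big(\mathrm{Id}\mp\tfrac12A_0\log(1\mp u)\big),\tag{4.4}$$

with $H_\pm$ holomorphic and invertible. The same holds for (4.3), with $A_0=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$.

▶ **Lemma 4.2.** The function $\psi$ extends holomorphically to $\mathbb C\setminus[1,\infty)$. Near $u=1$,

$$\psi(u)=\psi_0(u)+(1-u)^k\psi_1(u)\log(1-u),\tag{4.5}$$

where $\psi_0,\psi_1$ are holomorphic, $\psi_1(1)\ne0$, and $k\ge1$ is an integer. In particular $p\mapsto\psi(p\cdot e)$ is Lipschitz. ◀

*Proof of Lemma 4.2.* By (4.4), near each endpoint $\psi$ is a holomorphic function plus a holomorphic multiple of $\log(1\mp u)$. The Green's function is smooth at $-e$ by elliptic regularity, so there is no logarithm at $u=-1$. Analytic continuation by (4.2) is therefore single-valued on $\mathbb C\setminus[1,\infty)$.

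At $u=1$ the logarithm is present, since $Q(-\Delta)$ cannot send a smooth function to a Dirac mass. Its coefficient vanishes at $1$ because $\psi$ is continuous. Finally, at distance $r$ from $e$ the gradient is $O(r|\log r|)$. ■

The next lemma translates invertibility into an algebraic property. Its proof is the classical monodromy argument.

▶ **Lemma 4.3.** If $(y,w)$ is a non-zero solution of (4.3) on $(-1,1)$, then $y\not\equiv0$ and $w/y$ is not algebraic over $\mathbb C(u)$. ◀

*Proof of Lemma 4.3.* Since $w=(1-u^2)y'$, we have $y\not\equiv0$, and the ratio $w/y$ determines the solution up to a constant factor. If the ratio is algebraic, the line spanned by the solution therefore has a finite orbit under monodromy.

By (4.4), the monodromy around $1$ is a non-trivial unipotent map. Each of its positive powers preserves exactly one line, that of the solutions holomorphic at $1$. So $y$ is holomorphic at $1$, and likewise at $-1$. Then $p\mapsto y(p\cdot e)$ is a smooth eigenfunction of $-\Delta$ with eigenvalue $\lambda_j$. This contradicts point 2 of Definition 4.1. ■

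## 5 The search space and its certificates

As in [Gui22], problem (1.1) is posed over the pairs $(F,G)$ whose innovations are finite signed measures. Let $X$ be the disjoint union of $X_t=\mathbb S^2\times\mathbb R$ and $X_s=\mathbb S^2\times\mathbb T$. We identify $(F,G)$ with the measure $\mu$ equal to $\alpha\mathcal D_tF$ on $X_t$ and to $\beta\mathcal D_sG$ on $X_s$. Define

$$\varphi(p,x)_{ij}=\begin{cases}\alpha^{-1}\psi_t(p\cdot p_i)\,\zeta_t(x-x_j)&\text{on }X_t,\\ \beta^{-1}\psi_s(p\cdot p_i)\,\zeta_s(x-x_j)&\text{on }X_s,\end{cases}\qquad \Phi\mu=\int_X\varphi\,d\mu.$$

Problem (1.1) is the minimisation of $\mathcal J(\mu)=C(\Phi\mu)+\|\mu\|$, and we write $\mathcal V$ for its solution set. The map $\Phi$ is onto $\mathbb R^{N\times M}$, because a smooth compactly supported $F$ can interpolate any table.

▶ **Definition 5.1.** A *certificate* is a function $\eta=\langle q,\varphi\rangle$, with $q\in\mathbb R^{N\times M}$, such that $|\eta|\le1$ on $X$. Its *contact set* is $Z=\{|\eta|=1\}$. It *certifies* $\mu$ if $\int\eta\,d\mu=\|\mu\|$. In that case $\mu$ is carried by $Z$ and has the sign of $\eta$ there. ◀

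On each component of $X$, a certificate has the form

$$\eta(p,x)=\sum_{i=1}^Ng_i(x)\,\psi(p\cdot p_i),\tag{5.1}$$

where each $g_i$ is continuous and solves $R(\partial_x)g_i=0$ away from the sampling times. The following duality facts are standard.

▶ **Lemma 5.2.**

1. If $C:\mathbb R^{N\times M}\to[0,\infty]$ is not identically $\infty$, every $\mu\in\mathcal V$ has a certificate.
2. For the square loss, $\mu\in\mathcal V$ if and only if $q=2(\mathbf Y-\Phi\mu)$ defines a certificate $\eta$ of $\mu$. In that case, for every $\mu'$,
$$\mathcal J(\mu')-\mathcal J(\mu)=\|\Phi\mu'-\Phi\mu\|_2^2+\Big(\|\mu'\|-\int\eta\,d\mu'\Big).\tag{5.2}$$ ◀

*Proof of Lemma 5.2.* Consider the quotient norm $|z|_*=\inf\{\|\mu'\|:\Phi\mu'=z\}$. A solution satisfies $\|\mu\|=|\Phi\mu|_*$. By Hahn–Banach there is $q$ with $\langle q,\cdot\rangle\le|\cdot|_*$ and equality at $\Phi\mu$. Testing on signed Dirac masses gives $|\eta|\le1$, which proves point 1.

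In point 2, necessity is the first-order condition in the directions $\pm\delta_\omega$ and $\pm\mu$. Expanding the square gives (5.2), and (5.2) gives sufficiency. ■

▶ **Lemma 5.3.** There is $\rho>0$, depending only on $R_t$, such that every trend contact point $(p,x)$ of a certificate satisfies $\min_j|x-x_j|\le\rho$. ◀

*Proof of Lemma 5.3.* We claim that, for some $\rho$, every solution of $R_t(\partial_x)g=0$ with $|g|\le1$ on $[-\rho,\rho]$ has $|g(0)|\le1/2$. Otherwise there are solutions $g_n$ with $|g_n|\le1$ on $[-n,n]$ and $|g_n(0)|>1/2$. The solution space is finite-dimensional, so a subsequence converges to a non-zero solution bounded on $\mathbb R$. This is impossible, since $R_t$ has no root in $\mathrm i\mathbb R$.

If $\min_j|x-x_j|>\rho$, the claim applies to $g=\eta(p,x+\cdot)$ and gives $|\eta(p,x)|\le1/2$. ■

## 6 A representer theorem for all solutions

We first study the curves along which a certificate could be extremal. We then deduce the theorem and apply it to Matérn operators.

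### 6.1 On critical curves

An *exponential polynomial* is a finite linear combination of functions $\tau^ne^{\nu\tau}$, with $n\ge0$ an integer and $\nu\in\mathbb C$.

▶ **Proposition 6.1.** Let $p(\tau)$ be a germ at $0$ of a real-analytic curve in $\mathbb S^2$, with $p(0)\ne\pm p_i$ for all $i$. Put $u_i=p\cdot p_i$, and let $a_1,\dots,a_N$ be exponential polynomials in $\tau$. Assume that:

1. $\sum_ia_i\psi(u_i)$ is constant.
2. $\sum_ia_i\psi'(u_i)\,p_i$ is a multiple of $p(\tau)$ for every $\tau$.

Let $I$ be the set of indices for which $u_i$ is not constant. Then $\sum_{i\in I}a_i\psi(u_i)\equiv0$. ◀

*Proof of Proposition 6.1.* We may assume that $I\ne\emptyset$. Let $\mathbb K$ be the field of meromorphic germs at $0\in\mathbb C$. Let $\mathrm{Der}$ be the set of all $\mathbb C$-linear derivations of $\mathbb K$, with no continuity requirement. It is a $\mathbb K$-vector space, it is closed under commutators, and it contains $\partial=d/d\tau$. Derivations act entrywise on vectors and matrices.

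**Step I: a constant Lie algebra.** Let $e^{\nu_1\tau},\dots,e^{\nu_r\tau}$ be the exponentials occurring in $a_1,\dots,a_N$. For $i\in I$, let $W_i$ be the fundamental matrix of (4.2) equal to the identity at $u_i(0)$. It is block upper triangular, and its diagonal blocks are fundamental matrices of the systems (4.3), with determinant 1. For $D\in\mathrm{Der}$ put

$$W=\operatorname{diag}\big((W_i(u_i))_{i\in I},\,e^{\nu_1\tau},\dots,e^{\nu_r\tau}\big),$$
$$B(D)=\operatorname{diag}\big((A(u_i)\,Du_i)_{i\in I},\,\nu_1D\tau,\dots,\nu_rD\tau\big).$$

Define $\Omega(D)$ by

$$DW=B(D)W+W\,\Omega(D).\tag{6.1}$$

The map $\Omega$ is $\mathbb K$-linear, and $\Omega(\partial)=0$. Each $\Omega(D)$ has the same block shape as $W$, and its $2\times2$ diagonal blocks are traceless.

The matrices $B(D)$ and $B(D')$ commute. Since $A$ is rational, we also have $DB(D')-D'B(D)=B([D,D'])$. Applying (6.1) twice and antisymmetrising therefore gives

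$$\Omega([D,D'])=D\,\Omega(D')-D'\,\Omega(D)+[\Omega(D),\Omega(D')].\tag{6.2}$$

With $D=\partial$, this shows that the $\mathbb K$-space $\Omega(\mathrm{Der})$ is stable under $\partial$. View matrices as vectors, and take the basis of this space in reduced echelon form. The derivative of a basis vector lies in the space and vanishes in every pivot position, so it is zero. The basis thus has entries in $\mathbb C$.

Hence $\Omega(\mathrm{Der})$ is spanned over $\mathbb K$ by the set $\mathfrak h$ of its constant matrices. By (6.2), $\mathfrak h$ is a complex Lie algebra.

**Step II: each Legendre block of $\mathfrak h$ is all of $\mathfrak{sl}_2$.** Fix a $2\times2$ diagonal block $U$ of $W$, belonging to the index $i$. Let $\pi:\mathfrak h\to\mathfrak{sl}_2(\mathbb C)$ extract the corresponding block. This is a homomorphism of Lie algebras.

Suppose that $\pi$ is not onto. Its image has dimension at most 2, so it is solvable and has a common eigenvector $v\in\mathbb C^2\setminus\{0\}$. Write $Uv=(y(u_i),w(u_i))^\top$, where $(y,w)$ is a non-zero solution of (4.3).

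If $Du_i=0$, then (6.1) shows that $D(Uv)\in\mathbb K\,Uv$, so $D$ kills $(w/y)(u_i)$. This element of $\mathbb K$ is therefore algebraic over $\mathbb C(u_i)$. As $u_i$ is not constant, $w/y$ is an algebraic function. This contradicts Lemma 4.3, so $\pi$ is onto.

**Step III: Pauli matrices in $\mathfrak h$.** Let $\mathfrak l$ be a Levi subalgebra of $\mathfrak h$. Each $\pi$ sends the radical to a solvable ideal of $\mathfrak{sl}_2$, hence to zero. So $\pi$ maps one simple ideal of $\mathfrak l$ isomorphically onto $\mathfrak{sl}_2$ and kills the others.

Let $\mathfrak s$ be a diagonal copy of $\mathfrak{sl}_2$ in the sum of all simple ideals of $\mathfrak l$ that are isomorphic to $\mathfrak{sl}_2$. Every $\pi$ is an isomorphism on $\mathfrak s$. The last $r$ diagonal entries vanish on $\mathfrak s$, because $\mathfrak s=[\mathfrak s,\mathfrak s]$.

On the first $2m|I|$ coordinates, all composition factors of the action of $\mathfrak s$ are thus two-dimensional and irreducible. By Weyl's theorem this action is a direct sum of standard representations. Let $E$ be the projection onto these coordinates. The Pauli basis of $\mathfrak{sl}_2$ gives $\xi_1,\xi_2,\xi_3\in\mathfrak s$ with

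$$\xi_j^2=E,\qquad \xi_j\xi_l=\pm\mathrm i\,\xi_n\quad\text{whenever }\{j,l,n\}=\{1,2,3\}.\tag{6.3}$$

**Step IV: three identities.** Choose $D_l\in\mathrm{Der}$ with $\Omega(D_l)=\xi_l$. Replacing $D_l$ by $D_l-(D_l\tau)\partial$, we may assume that $D_l\tau=0$. The last $r$ entries of (6.1) then show that $D_l$ kills the exponentials. Hence $D_la_i=0$ for all $i$.

Write $f=\sum_{i\in I}a_i\psi(u_i)$ as $f=\mathbf aW\mathbf b$. Here the row $\mathbf a$ has $a_i$ in the first position of block $i$ and zeros elsewhere. The constant column $\mathbf b$ stacks the vectors $\mathbf z(u_i(0))$, followed by $r$ zeros, so $E\mathbf b=\mathbf b$.

By assumption 1, $f$ is a constant minus a linear combination, with constant coefficients, of the $a_i$ with $i\notin I$. So $D_lf=0$, and (6.1) gives

$$0=\sum_{i\in I}a_i\psi'(u_i)\,D_lu_i+\mathbf aW\xi_l\mathbf b.$$

We may extend the sum to all $i$, since $D_lu_i=0$ for $i\notin I$. It then equals $\big(\sum_ia_i\psi'(u_i)p_i\big)\cdot D_lp$. This is zero by assumption 2, because $p\cdot p=1$ implies $p\cdot D_lp=0$. Therefore

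$$\mathbf aW\xi_l\mathbf b=0,\qquad l=1,2,3.\tag{6.4}$$

**Step V: conclusion.** The three vectors $D_lp$ lie in the two-dimensional $\mathbb K$-space $\{v\in\mathbb K^3:p\cdot v=0\}$. So there are $c_1,c_2,c_3\in\mathbb K$, not all zero, such that $D=\sum_jc_jD_j$ kills $p$.

Then $B(D)=0$, $D\mathbf a=0$ and $DW=W\sum_jc_j\xi_j$. Apply $D$ to (6.4), and then use (6.3) and (6.4):

$$0=\sum_jc_j\,\mathbf aW\xi_j\xi_l\mathbf b=c_l\,\mathbf aW\mathbf b=c_lf,\qquad l=1,2,3.$$

Hence $f=0$. ■

Proposition 6.1 leaves room for curves along which some $u_i$ is constant, that is, for circles centred at a station. We treat these through their complex singularities.

▶ **Lemma 6.2.** Let $e\in\mathbb S^2$, and let $f(p)=\sum_ia_i\psi(p\cdot p_i)$, with real constants $a_i$ and distinct points $p_i\ne\pm e$. Let $\Gamma$ be an open arc of a circle $\{p\cdot e=u_0\}$, $|u_0|<1$, containing no $p_i$. If $f$ and its normal derivative are both constant on $\Gamma$, then all $a_i$ vanish. ◀

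*Proof of Lemma 6.2.* Discard the terms with $a_i=0$, and suppose that some remain. Take $e$ as north pole and use Mercator coordinates,
$$p=(\operatorname{sech}\sigma\cos\theta,\ \operatorname{sech}\sigma\sin\theta,\ \tanh\sigma).$$
Then

$$1-p\cdot p_i=\operatorname{sech}\sigma\,\operatorname{sech}\sigma_i\,\big(\cosh(\sigma-\sigma_i)-\cos(\theta-\theta_i)\big).\tag{6.5}$$

The circle is $\{\sigma=\sigma_0\}$, and $f$ and $\partial_\sigma f$ are constant on $\Gamma$. Put $d=\min_i|\sigma_i-\sigma_0|$.

Suppose that $d=0$. Follow the circle from $\Gamma$ to the first $p_i$ lying on it. Up to that point $f$ is analytic, hence constant. By (4.5) and (6.5), the derivative of order $2k$ in $\theta$ of the $i$th term is unbounded as we approach $p_i$. The other terms are analytic there, which is a contradiction.

So $d>0$. For $\sigma=\sigma_0$ and $|\operatorname{Im}\theta|<d$, all the quantities (6.5) have positive real part. By Lemma 4.2, $f$ and $\partial_\sigma f$ extend holomorphically to this strip, and they are constant on it.

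Say $|\sigma_1-\sigma_0|=d$, and consider the boundary point $\theta^*=\theta_1+\mathrm id$. There (6.5) still has positive real part, except for $p_1$ and possibly its mirror image $p_2$, given by $\theta_2=\theta_1$ and $\sigma_2=2\sigma_0-\sigma_1$. Set $a_2=0$ if the mirror image does not occur.

The function $v=\cosh d-\cos(\theta-\theta_1)$ is a local coordinate vanishing at $\theta^*$. Put $b_i=a_i\psi_1(1)(\operatorname{sech}\sigma_0\operatorname{sech}\sigma_i)^k$. Up to functions holomorphic at $\theta^*$, formula (4.5) gives

$$f=\big[(b_1+b_2)v^k+O(v^{k+1})\big]\log v,$$
$$\partial_\sigma f=\big[k\sinh(\sigma_0-\sigma_1)(b_1-b_2)v^{k-1}+O(v^k)\big]\log v,$$

where the brackets are holomorphic. Since $\log v$ is not meromorphic at $0$, both brackets vanish identically. So $b_1+b_2=b_1-b_2=0$, which contradicts $a_1\ne0$. ■

### 6.2 On contact sets

The only remaining obstruction is a certificate that is exactly zonal at some time.

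▶ **Definition 6.3.** The operator $Q(-\Delta)$ is *polar* for the stations in either of the following cases.

- No two stations are antipodal, and $|\psi|$ attains its maximum over $[-1,1]$ at no interior point.
- Two stations are antipodal, and the same is true of $u\mapsto|a\psi(u)+b\psi(-u)|$ for all real $(a,b)\ne(0,0)$. ◀

▶ **Proposition 6.4.** There is $c$, depending only on $N$, $T$ and the operators, with the following property. If $Q_t(-\Delta)$ and $Q_s(-\Delta)$ are polar for the stations, then every certificate satisfies
$$|Z\cap X_t|\le cM,\qquad |Z\cap X_s|\le cM'.$$ ◀

*Proof of Proposition 6.4.*

**Step I: reduction to finiteness.** Call *slab* the product of $\mathbb S^2$ with a compact time interval having no sampling time in its interior (modulo $T$ for the season). By Lemma 5.3, $Z\cap X_t$ is covered by $2M$ slabs of length at most $\rho$. The set $X_s$ is covered by $M'$ slabs of length at most $T$.

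After a time shift, the part of $Z$ in a slab is

$$\Big\{(p,x)\in\mathbb S^2\times[0,L]:\ \Big|\sum_ig_i(x)\psi(p\cdot p_i)\Big|=1\Big\},\qquad L\le\max(\rho,T),$$

where the $g_i$ belong to the finite-dimensional kernel of $R(\partial_x)$. By Lemma 4.2, $\psi$ is definable on $[-1,1]$ in $\mathbb R_{\rm an,exp}$. These sets therefore form a definable family, parametrised by $L$, the $p_i$ and the coordinates of the $g_i$. Fact 3.2 bounds their number of connected components uniformly. It remains to show that the part of $Z$ in each slab is finite.

**Step II: reduction to a circle.** If it is infinite, it contains a non-constant analytic arc $(p(\tau),x(\tau))$. On this arc $\eta$ equals a constant $\varepsilon\in\{-1,1\}$. After restriction and reparametrisation, either $x$ is constant, or $x(\tau)=x_0+\tau$ stays in the interior of the time interval. In both cases the $a_i=g_i(x(\tau))$ are exponential polynomials.

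If $p$ were constant, $\eta(p,\cdot)$ would be a non-zero constant solution of $R(\partial_x)g=0$ on an interval. This is impossible, as $R(0)\ne0$. So $p$ is not constant, and by moving the base point we may assume that $p(0)\ne\pm p_i$ for all $i$.

Each $p(\tau)$ is an extremum of $\eta(\cdot,x(\tau))$ on the sphere. Both assumptions of Proposition 6.1 thus hold, and we obtain

$$\varepsilon=\sum_{i\notin I}g_i(x(\tau))\,\psi(u_i),$$

where the numbers $\psi(u_i)$ are constant. In particular, some index lies outside $I$. Using $R(0)\ne0$ again, we also see that $x$ must be constant.

**Step III: exclusion of the circle.** Let $e=p_i$ for some $i\notin I$. The curve $p$ covers an arc of a circle $\{p\cdot e=u_0\}$ with $|u_0|<1$. The stations with index outside $I$ are exactly $e$ and, if it is a station, $-e$. Write

$$\eta(p,x)=a\psi(p\cdot e)+b\psi(-p\cdot e)+f(p),$$

where $f$ collects the indices in $I$, and $b=0$ if $-e$ is not a station.

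Along the arc, $\eta(\cdot,x)$ is constant and has zero gradient. The zonal part and its normal derivative are constant there too. So Lemma 6.2 applies and gives $f\equiv0$. Then $|a\psi(u)+b\psi(-u)|$ attains its maximum, equal to 1, at $u_0$. This contradicts polarity. ■

### 6.3 The theorem

We write $I_t$ and $I_s$ for the numbers of trend and seasonal knots.

▶ **Theorem 6.5.** Make the following assumptions.

1. $\mathcal D_t$ and $\mathcal D_s$ are admissible differential operators.
2. $Q_t(-\Delta)$ and $Q_s(-\Delta)$ are polar for the stations.
3. $\alpha,\beta>0$, and $C:\mathbb R^{N\times M}\to[0,\infty]$ is not identically $\infty$.

Let $c$ and $\rho$ be the constants of Proposition 6.4 and Lemma 5.3. Then:

**(a)** Every solution of (1.1) is a spline with $I_t\le cM$ and $I_s\le cM'$. Each trend knot lies within time $\rho$ of a sampling time.

**(b)** If $C$ is convex and lower semi-continuous, $\mathcal V$ is not empty. There is one set of at most $c(M+M')$ points, each with a fixed sign, that contains the signed knots of all solutions.

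**(c)** If $C$ is moreover strictly convex on its domain, $\mathcal V$ is a polytope. Its vertices are exactly the solutions whose knots $\omega$ have linearly independent matrices $\varphi(\omega)$. They satisfy $I_t+I_s\le NM$ and $I_s\le NM'$.

**(d)** Conversely, suppose that assumption 1 holds and assumption 2 fails. Then, for some $\alpha,\beta>0$ and some $\mathbf Y$, the square-loss problem has a solution $\mu\ne0$ without atoms. ◀

*Proof of Theorem 6.5.* Point (a) follows from Lemma 5.2, Lemma 5.3 and Proposition 6.4.

For (b), the functional $\mathcal J$ is weak\* lower semi-continuous with bounded sublevel sets, so $\mathcal V\ne\emptyset$. By (a), some solution $\mu^\star$ has the largest number of knots. Let $\mu\in\mathcal V$. The midpoint of $\mu$ and $\mu^\star$ is a solution, and both terms of $\mathcal J$ are convex, so
$$\|\mu+\mu^\star\|=\|\mu\|+\|\mu^\star\|.$$
The two measures therefore have the same sign at every common knot, and the midpoint has all the knots of both. By maximality, every knot of $\mu$ is a knot of $\mu^\star$.

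For (c), strict convexity forces all solutions to have the same samples $z$, and hence the same norm. A certificate $\eta=\langle q,\varphi\rangle$ of one solution then certifies all of them. Conversely, a measure certified by $\eta$ with samples $z$ has norm $\langle q,z\rangle$, so it is a solution. Thus

$$\mathcal V=\Big\{\sum_{\omega\in Z}a_\omega\eta(\omega)\delta_\omega\ :\ a\ge0,\ \ \sum_{\omega\in Z}a_\omega\eta(\omega)\varphi(\omega)=z\Big\}.\tag{6.6}$$

The set $Z$ is finite and $\sum a_\omega=\langle q,z\rangle$, so this is a bounded polyhedron in standard form. Its vertices are the points whose active columns are linearly independent. These columns lie in $\mathbb R^{N\times M}$. The seasonal ones lie in a subspace of dimension $NM'$, because their entries depend on $x_j$ only modulo $T$.

For (d), suppose that $Q_t(-\Delta)$ is not polar; the seasonal case is identical. There are a station $e$ and a pair $(a,b)\ne(0,0)$, with $b=0$ unless $-e$ is a station, such that $|a\psi_t(u)+b\psi_t(-u)|$ is maximal at some $u_0\in(-1,1)$. Let $q$ have the entries $a$ and $b$ at $(e,x_1)$ and $(-e,x_1)$, and zeros elsewhere. On $X_t$,

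$$\alpha\langle q,\varphi(p,x)\rangle=\big(a\psi_t(p\cdot e)+b\psi_t(-p\cdot e)\big)\,\zeta_t(x-x_1).$$

The right side is not identically zero, by (4.5). Take $\alpha$ equal to its supremum norm, and take $\beta$ large. Then $\eta=\langle q,\varphi\rangle$ is a certificate, equal to a constant $\varepsilon=\pm1$ on some circle $\{p\cdot e=u_0\}\times\{x_0\}$.

Let $\mu$ be $\varepsilon$ times the uniform probability on this circle, and put $\mathbf Y=\Phi\mu+q/2$. By Lemma 5.2, $\mu$ is a solution. ■

Point (b) covers missing data, since $C$ may ignore some entries. Point (c) covers the square loss and exact interpolation.

### 6.4 Application to Matérn operators

▶ **Corollary 6.6.** An admissible spatial operator is polar in each of the following cases.

1. $Q(-\Delta)=\prod_{j=1}^m(\kappa_j^2-\Delta)$ with all $\kappa_j>0$, and the stations are arbitrary.
2. $Q(\ell(\ell+1))>0$ for all $\ell$, and no two stations are antipodal.

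In particular, points (a)–(c) of Theorem 6.5 hold for all stations and sampling times when the spatial operators are Matérn operators of integer order $m\ge2$ and the temporal operators are admissible. ◀

*Proof of Corollary 6.6.* In case 2 the coefficients in (4.1) are positive. For $|u|<1$ we have $|P_\ell(u)|\le1$ and $|P_1(u)|<1$, so $|\psi(u)|<\psi(1)$.

In case 1, put $r=(1+u)/2$. From $\Lambda r^n=n(n+1)r^n-n^2r^{n-1}$ we get

$$(\kappa^2+\Lambda)^{-1}r^n=\frac{r^n+n^2(\kappa^2+\Lambda)^{-1}r^{n-1}}{\kappa^2+n(n+1)}.$$

By induction, $Q(\Lambda)^{-1}$ preserves the polynomials in $r$ with non-negative coefficients. The densities $(n+1)r^n/4\pi$ form an approximate identity on the sphere. Their images are their convolutions with the continuous function $\psi$, so they converge uniformly to $\psi$. Hence $\psi$ is non-negative, non-decreasing and convex.

Let $f(u)=a\psi(u)+b\psi(-u)$ with $(a,b)\ne(0,0)$. If $ab\ge0$, then $|f|$ is convex. If $ab<0$, then $f$ is monotone. In both cases, an interior maximum of $|f|$ makes $f$ constant on an interval, and then on $(-1,1)$ by analyticity. But Lemma 4.2 shows that $f$ has a logarithmic term at $1$ if $a\ne0$, and at $-1$ if $b\ne0$. ■

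▶ **Remark 6.7.** Linear growth in $M$ of the total number of knots cannot be improved. Each knot has four parameters and $\varphi$ is Lipschitz. So the samples of splines with fewer than $NM/4$ knots form a null set of $\mathbb R^{N\times M}$, and interpolating almost any table requires at least $NM/4$ knots. ◀

## 7 Discretization analysis

We keep the assumptions of Theorem 6.5. Distances on each component of $X$ are truncated at 1. The distance between the two components, and the distance to the empty set, are set to 1.

### 7.1 A growth estimate

▶ **Lemma 7.1.** For every certificate there are $c_0>0$ and $n\ge1$ such that $1-|\eta|\ge c_0\operatorname{dist}(\cdot,Z)^n$ on $X$. ◀

*Proof of Lemma 7.1.* The set $Z$ is finite and $\eta$ vanishes at infinity. It is therefore enough to argue near one point $\omega_0=(p_0,x_0)\in Z$, say with $\eta(\omega_0)=1$, and on one side of $x_0$ in time.

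Let $U$ be the product of a small closed cap around $p_0$ with a short closed interval having $x_0$ as an endpoint. On $U$, the function $f=1-\eta$ vanishes only at $\omega_0$, and the $g_i$ in (5.1) are restrictions of analytic functions. If $p_0$ is not a station, Fact 3.3 gives the estimate.

Suppose that $p_0$ is a station, and put $v=1-p\cdot p_0=\|p-p_0\|_2^2/2$. By (4.5),
$$f=f_0+f_1\log v,$$
where $f_0,f_1$ are analytic near $U$, and $f_1=0$ where $v=0$. Define
$$H(\omega,w)=wf_0(\omega)-f_1(\omega)\quad\text{on }U\times[0,1],\qquad w(v)=-1/\log v.$$
For $v>0$ in the cap we have $0<w(v)\le1$ and $H(\omega,w(v))=w(v)f(\omega)>0$.

Let $S$ be the zero set of $H$, and let $S'\subset\mathbb R^2$ be its image under $(\omega,w)\mapsto(v,w)$. The set $S'$ is compact and subanalytic. It contains no point $(v,w(v))$ with $v>0$.

By Fact 3.3 and Puiseux's theorem, each boundary branch of $S'$ at the origin either lies in $\{v=0\}$ or satisfies $w=O(v^\theta)$ for some $\theta>0$. But $w(v)$ tends to zero more slowly than every positive power of $v$. So, for small $v$, the disc of radius $v/2$ around $(v,w(v))$ misses the boundary of $S'$. Its centre is outside $S'$, so the disc misses $S'$.

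The map $(\omega,w)\mapsto(v,w)$ is Lipschitz. The Łojasiewicz inequality for $H$ thus gives, for small $v>0$,

$$f(\omega)\ge H(\omega,w(v))\ge c_1v^{n_1}.$$

This bounds $\|p-p_0\|_2$ by a constant times a positive power of $f(\omega)$. Finally, $f(p_0,\cdot)$ is analytic with an isolated zero, and $f$ is Lipschitz. Hence
$$c_2|x-x_0|^{n_2}\le f(p_0,x)\le f(\omega)+K\|p-p_0\|_2,$$
which gives a bound of the same kind for $|x-x_0|$. ■

### 7.2 Asymptotic analysis

A finite subset of $X$ is a *grid of width $h$* if every point of $\mathbb S^2\times[x_1-\rho,x_M+\rho]\subset X_t$, and every point of $X_s$, is within distance $h$ of a node of the same component. A *grid solution* minimises $\mathcal J$ among the measures carried by the grid.

▶ **Theorem 7.2.** Under assumptions 1–3 of Theorem 6.5, take the square loss, and fix the sampling points, $\mathbf Y$, $\alpha$ and $\beta$. There are $K,\gamma,h_0>0$ with the following property. For every grid of width $h\le h_0$ and every grid solution $(F_h,G_h)$, some $(F,G)\in\mathcal V$ satisfies

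$$\|F_h-F\|_{L^\infty(\mathbb S^2\times\mathbb R)}+\|G_h-G\|_{L^\infty(\mathbb S^2\times\mathbb T)}\le Kh^\gamma,$$
$$\big|\|\mathcal D_tF_h\|_{TV}-\|\mathcal D_tF\|_{TV}\big|+\big|\|\mathcal D_sG_h\|_{TV}-\|\mathcal D_sG\|_{TV}\big|\le Kh^\gamma.$$ ◀

*Proof of Theorem 7.2.* Let $z$ be the common samples of the solutions, and let $\eta$ be the certificate given by $q=2(\mathbf Y-z)$. Take $n$ from Lemma 7.1 and set $\gamma=1/(2n)$. Write the grid solution as $\mu_h=\sum_\omega m_\omega\varepsilon_\omega\delta_\omega$, with $m_\omega>0$ and $\varepsilon_\omega=\pm1$. Its mass is at most $\mathcal J(0)$.

**Step I: energy.** Move each knot of a fixed solution to a node within distance $h$, which is possible by Theorem 6.5(a). The norm does not increase, and the samples change by $O(h)$. Hence $\mathcal J(\mu_h)\le\min\mathcal J+O(h)$, and (5.2) gives

$$\|\Phi\mu_h-z\|_2=O(h^{1/2}),\qquad \sum_\omega m_\omega\big(1-\varepsilon_\omega\eta(\omega)\big)=O(h).$$

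**Step II: transport to the contact set.** Delete the atoms with $1-\varepsilon_\omega\eta(\omega)>h^{1/2}$. Their total mass is $O(h^{1/2})$. By Lemma 7.1, for small $h$ each remaining atom is within $O(h^\gamma)$ of a point of $Z$ in the same component, at which $\eta=\varepsilon_\omega$. Move it to that point. If $Z$ is empty, no atom remains.

We obtain $\mu'=\sum_{\omega\in Z}a'_\omega\eta(\omega)\delta_\omega$ with $a'\ge0$. The Green's functions are bounded and Lipschitz, so both fields change by $O(h^\gamma)$ in supremum norm. No cancellation occurs, so the mass of each component changes by $O(h^{1/2})$.

**Step III: projection onto the polytope.** We now have $\|\Phi\mu'-z\|_2=O(h^\gamma)$. By (6.6) and Fact 3.4, some $\mu\in\mathcal V$ satisfies $\|\mu-\mu'\|=O(h^\gamma)$. Both estimates follow. ■

# Part II. Testing the assumptions

## 8 Three examples

### 8.1 A differential operator that is not polar

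Take $Q(\lambda)=(\lambda+\epsilon)(\lambda-6+5\epsilon)$, which is admissible for small $\epsilon>0$. By (4.1), as $\epsilon\to0$,

$$24\pi\epsilon\,\psi(u)\longrightarrow P_2(u)-1=-\tfrac32(1-u^2)$$

uniformly. For small $\epsilon$, the maximum of $|\psi|$ is therefore interior. By Theorem 6.5(d), a diffuse solution can occur even with a single sample.

### 8.2 A pseudo-differential operator with diffuse solutions

Let $\zeta_t(x)=2-|x|$ for $|x|\le1$, and $\zeta_t(x)=e^{1-|x|}$ otherwise. Its Fourier transform is

$$\widehat{\zeta_t}(\nu)=\frac2{\nu^2}\int_1^\infty(1-\cos\nu x)\,e^{1-x}\,dx.$$

This function is positive, smooth with bounded derivatives, and comparable to $(1+\nu^2)^{-1}$. Its reciprocal defines an invertible self-adjoint temporal operator, as allowed in [Gui22].

Take Matérn operators in space, $N=1$, $x_1=0$, $x_2=1$ and $q=(1,1)$. The function $\zeta_t(x)+\zeta_t(x-1)$ equals its maximum, 3, on all of $[0,1]$. With $\alpha=3\psi_t(1)$ and $\beta$ large, $q$ certifies the uniform measure $\mu$ on $\{p_1\}\times[0,1]$. So $\mu$ is a solution for $\mathbf Y=\Phi\mu+q/2$. Theorem 6.5(a) thus cannot be extended to all the operators of [Gui22].

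### 8.3 A polytope that is not a point

Take Matérn operators and $N=M=1$. Choose $\alpha$ and $\beta$ so that $\max|\varphi|=1$ on each component, and let $\mathbf Y=3/2$. By Lemma 5.2 with $q=1$, a suitably signed unit Dirac mass at a maximum of $|\varphi|$ is a solution, in either component.

The midpoint of these two solutions has two knots. So the assumptions of Theorem 6.5 imply neither uniqueness nor the bound $NM$ for all solutions.

## 9 Conclusions & Outlook

For point samples and admissible differential operators, the question of the introduction has a complete answer. Non-spline solutions exist for some data and weights exactly when a spatial operator fails to be polar. With Matérn operators of integer order, the second analyst must be wrong, whatever the data and the sampling points.

The following questions remain open.

1. Does Theorem 6.5 hold for Matérn operators of fractional order? Our proof needs the finite system (4.2).
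2. Does it hold for non-separable differential operators?
3. How does $c$ grow with $N$?
4. Can $\gamma$ be chosen independently of the data?
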